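# Why Is the LP Relaxation of the Potts Min-Sum Problem Hard? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Potts min-sum problem asks for a cheapest labeling of a graph whose edges charge for disagreement. Průša and Werner proved that solving an arbitrary system of linear inequalities reduces in linear time to the LP relaxation of this problem with 3 labels. We give a short, self-contained proof. One identity between $3\times3$ matrices shows that a Potts interaction can merge two labels, four merges impose the equation $x+y=z$, and such equations express every linear system. The same construction gives linear-time reductions from the general linear program and from the LP relaxation of the general min-sum problem.

**Keywords:** Potts model, uniform metric labeling, local marginal polytope, linear programming relaxation, linear-time reduction.

## 1 Introduction

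The *min-sum problem* is to assign labels to the vertices of a graph so that a sum of unary and pairwise costs is minimal. Many algorithms for it rely on its LP relaxation [9,10]. Průša and Werner [4] showed that this relaxation is as hard as the general linear program. In [5] they turned to attractive Potts costs, that is, to uniform metric labeling [3]. Their main result is that every system of linear inequalities reduces in linear time to the Potts relaxation with 3 labels.

Their proof has two layers. First, the constructions of [4] turn the system into a general min-sum problem. Then six further constructions (SWAP, PERMUTE, COPY, UNIT, ADDSINGLE, ADD) turn its local marginal polytope into a Potts problem. Objective functions are handled by two penalty arguments, one of which uses an inequality whose proof is omitted for length [5, (17)].

We encode the linear system directly, using one kind of interaction (§4, §5). Every variable $x$ is stored in the same format, as the distribution $(1-x,x,0)$, and we give an adder whose three terminals all have this format. Adders can then share terminals freely, so no value has to be copied or permuted to fit the next construction. The intermediate min-sum problem and its constructions are not needed. Scaling and the objective function both become ordinary equations, so the proof has no penalty constants either.

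Several ingredients are borrowed. Our interaction performs the operation ADDSINGLE of [5]. The construction ADD there consists of three such operations, and we use a fourth to reach the common format. Expanding coefficients in binary goes back at least to Itai [2] (see also [1]), and it is combined with scaling by a determinant bound in [4]. Replacing optimization by primal-dual feasibility is standard [8].

Průša and Werner later returned to the Potts problem [6] and treated further relaxations, including that of multiway cut [7]. As we recall them, these papers already obtain linear or nearly linear time for the general linear program, and [7] passes through equations in three variables. We claim neither as new. Their texts were not available to us, so our detailed comparison is with [5]. The contribution of this paper is the shorter proof, which uses no result of [4–7].

## 2 The Min-sum Problem and Its Relaxation

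Take a connected graph $(V,E)$, whose vertices and edges we call *objects* and *pairs*, and a finite set $K$ of *labels*. Each object has costs $g_u(k)$ and each pair has costs $g_{uv}(k,\ell)=g_{vu}(\ell,k)$, with values in $\mathbb Z\cup\{\infty\}$. The min-sum problem is

$$\min_{\mathbf k\in K^V}\ \sum_{u\in V}g_u(k_u)+\sum_{\{u,v\}\in E}g_{uv}(k_u,k_v).\tag{1}$$

Its LP relaxation has a non-negative variable, called a *pseudomarginal*, for each cost. It minimizes $\mathbf g^\top\boldsymbol\mu$ subject to

$$\sum_{k}\mu_u(k)=1,\tag{2a}$$

$$\sum_{\ell}\mu_{uv}(k,\ell)=\mu_u(k)\tag{2b}$$

for all objects $u$, neighbors $v$ of $u$, and labels $k$. Here $\mu_{uv}(k,\ell)=\mu_{vu}(\ell,k)$, and a pseudomarginal with infinite cost must vanish. We write $\Lambda$ for the set of non-negative solutions of (2). Its integral points correspond to labelings.

A *Potts problem* has finite costs and $g_{uv}(k,\ell)=h_{uv}[\![k\ne\ell]\!]$ with weights $h_{uv}\ge0$. The bracket is 1 if the condition holds and 0 otherwise.

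By (2b), a summand of $g_{uv}(k,\ell)$ that depends only on $k$ can be moved into $g_u(k)$ without changing the objective anywhere on $\Lambda$. Such moves are called *reparameterizations*.

## 3 Summary of Results

We consider the following problems, all with integer data.

- **LinIneq:** find $\mathbf x\ge\mathbf 0$ with $\mathbf{Ax}=\mathbf b$, or report infeasibility.
- **LinProg:** find such an $\mathbf x$ minimizing $\mathbf c^\top\mathbf x$, or report infeasibility or unboundedness.
- **MinSum-LP:** find an optimal $\boldsymbol\mu$ for the relaxation of (1), or report infeasibility.
- **Potts-LP:** the same for a Potts problem.

**Instance Sizes.** We keep the conventions of [5]. The size of $\mathbf g$ or $\mathbf c$ is its total bit length, with at least one bit per entry. The matrix $\bar{\mathbf A}=[\mathbf A\,|\,\mathbf b]\in\mathbb Z^{m\times(n+1)}$ has the sparse size

$$\langle\bar{\mathbf A}\rangle=\sum_{i,j}\lceil\log_2(1+|\bar a_{ij}|)\rceil.\tag{3}$$

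This measure does not charge for indices, and accordingly operations on indices and counters take unit time. Each reduction builds a single output instance within the stated time. Decoding its solution takes time linear in the length of the solutions read and written.

**Existing Results.** The results of [5] on the LP relaxation are its Corollary 6, Theorem 5, Theorem 8, Corollary 9 and Theorem 11. In that order, they read as follows. Here $L$ is the input size, $p=|E|$ and $q=|K|$.

**Theorem 1** ([5]). *The following problems reduce to* Potts-LP *with 3 labels:*

- (a) LinIneq, *in time* $\mathcal O(L)$;
- (b) MinSum-LP *with costs in* $\{0,\infty\}$, *in time* $\mathcal O(L)$;
- (c) MinSum-LP, *in time* $\mathcal O(pq^2L)$;
- (d) LinProg, *in time* $\mathcal O(L^2)$.

*Moreover,*

- (e) MinSum-LP *with finite costs and $q$ labels reduces in time $\mathcal O(q^2L)$ to* Potts-LP *with $q$ labels (for $q\ge3$, as the construction in [5] requires).*

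**Contributions.** In §4 and §5 we prove part (a) from scratch.

**Theorem 2.** LinIneq *reduces in linear time to* Potts-LP *with 3 labels and weights $h_{uv}\in\{0,2\}$.*

The other parts follow from it. The first corollary contains (b), (c) and (d), and the second contains (e).

**Corollary 3.** LinProg *and* MinSum-LP *reduce in linear time to* Potts-LP *with 3 labels.*

*Proof.* By LP duality [8], $\mathbf x$ is optimal for the linear program if and only if it extends to a solution of

$$\mathbf{Ax}=\mathbf b,\quad \mathbf A^\top(\mathbf z^+-\mathbf z^-)+\mathbf s=\mathbf c,\quad \mathbf c^\top\mathbf x=\mathbf b^\top(\mathbf z^+-\mathbf z^-),\quad \mathbf x,\mathbf z^\pm,\mathbf s\ge\mathbf 0.$$

This is a LinIneq instance of linear size. If it has no solution, the program is unbounded or infeasible, according to whether $\mathbf{Ax}=\mathbf b$, $\mathbf x\ge\mathbf0$ is solvable. Apply Theorem 2 to both systems and join the two outputs by a pair of weight 0. An optimum of the joint instance is optimal on each part.

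MinSum-LP becomes a LinProg instance once the variables of infinite cost are deleted. Its size is linear, because the non-zero coefficients of (2) are $\pm1$ and their number is linear in the number of costs. $\square$

**Corollary 4.** *For every $q\ge3$, these problems reduce in time $\mathcal O(q^2L)$ to* Potts-LP *with $q$ labels.*

*Proof.* In the 3-label instance, subtract a constant from each $g_u$ to make it negative. Add $q-3$ labels with unary cost 0. Replacing all the new labels by one fixed old label raises no Potts cost, and it lowers the unary cost if the new labels carried any mass. Hence no optimum uses them. $\square$

The side results of [5] on non-relaxed problems are recovered in §6, which the proof of Theorem 2 does not use.

## 4 Encoding an Addition System

An *addition system* has variables ranging over $[0,1]$ and equations of the forms

$$x=0,\qquad x=1,\qquad x+y=z.$$

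In the last form, the variable $z$ is distinct from $x$ and $y$, while $x$ and $y$ may coincide. We encode such a system with labels $K=\{0,1,2\}$, writing $\mu_u=(\mu_u(0),\mu_u(1),\mu_u(2))$.

### 4.1 The Elementary Construction

Let $a,b,d$ be the three labels in any order. The *merge $a\to b$ from $u$ to $v$* is the pair $\{u,v\}$ with costs

$$g_{uv}=\begin{pmatrix}1&0&1\\5&0&3\\4&1&0\end{pmatrix}
=\begin{pmatrix}0&2&2\\2&0&2\\2&2&0\end{pmatrix}
+\begin{pmatrix}-1&-1&-1\\1&1&1\\0&0&0\end{pmatrix}
+\begin{pmatrix}2&-1&0\\2&-1&0\\2&-1&0\end{pmatrix}.\tag{4}$$

Rows are labels of $u$ and columns are labels of $v$, both in the order $a,b,d$. Each of the last two matrices depends on one label only. So a merge is a reparameterized Potts interaction of weight 2.

**Lemma 5.** *Two distributions $\mu_u,\mu_v$ are the marginals of some $\mu_{uv}\ge0$ of zero cost under (4) if and only if*

$$\mu_v(a)=0,\qquad\mu_v(b)=\mu_u(a)+\mu_u(b),\qquad\mu_v(d)=\mu_u(d).\tag{5}$$

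*Proof.* Each row of $g_{uv}$ has one zero and two positive entries. Thus exactly one $\mu_{uv}\ge0$ has zero cost and row sums $\mu_u$, namely the one that puts $\mu_u(k)$ on the zero of row $k$. Its column sums are the right-hand sides of (5). $\square$

### 4.2 The Encoding Algorithm

Create one object for each variable, with the same name and with zero unary costs. For an equation $x=0$, add $[\![k=1]\!]$ to $g_x(k)$. For an equation $x=1$, add $[\![k\ne1]\!]$.

For an equation $x+y=z$, create two new objects $w,w'$ and the four merges below. The last column shows what (5) says when $\mu_w=(1-\alpha-\beta,\ \alpha,\ \beta)$.

| from | to | merge | resulting distribution |
|---|---|---|---|
| $w$ | $x$ | $2\to0$ | $\mu_x=(1-\alpha,\ \alpha,\ 0)$ |
| $w$ | $z$ | $2\to1$ | $\mu_z=(1-\alpha-\beta,\ \alpha+\beta,\ 0)$ |
| $w$ | $w'$ | $1\to0$ | $\mu_{w'}=(1-\beta,\ 0,\ \beta)$ |
| $w'$ | $y$ | $2\to1$ | $\mu_y=(1-\beta,\ \beta,\ 0)$ |

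No pair is created twice, because $w,w'$ are new and $x,z$ are distinct objects. All costs are non-negative, so $\mathbf g^\top\boldsymbol\mu\ge0$ on $\Lambda$.

**Lemma 6.** *The solutions of the addition system are exactly the assignments $x:=\mu_x(1)$ given by points $\boldsymbol\mu\in\Lambda$ of zero cost.*

*Proof.* Let $\boldsymbol\mu$ have zero cost, so that every term of the objective vanishes. The unary terms give the equations $x=0$ and $x=1$. For each addition, Lemma 5 and the table give $\mu_x(1)+\mu_y(1)=\alpha+\beta=\mu_z(1)$.

Conversely, given a solution, put $\mu_x=(1-x,x,0)$ for each variable. For each addition, define $\mu_w$ and $\mu_{w'}$ as above with $\alpha=x$ and $\beta=y$. They are distributions because $x+y=z\le1$. All four rows of the table hold, so Lemma 5 supplies pairwise pseudomarginals of zero cost. The unary terms vanish as well. $\square$

### 4.3 Complexity of Encoding

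For each merge, move the last two matrices of (4) into the unary costs. The result is a Potts problem with the same objective on $\Lambda$. If its graph is disconnected, join the components by pairs of weight 0. These impose nothing, since $\mu_{uv}(k,\ell)=\mu_u(k)\mu_v(\ell)$ always satisfies (2b).

Suppose the system has $N$ variables and equations in total. Each equation creates at most two objects and four pairs, and changes $\mathcal O(1)$ unary costs by $\mathcal O(1)$. So the absolute values of all costs sum to $\mathcal O(N)$. The output therefore has size $\mathcal O(N)$ and is built in time $\mathcal O(N)$.

## 5 Encoding a Linear System

Let $(\mathbf A,\mathbf b)$ be a LinIneq instance and $L=\langle\bar{\mathbf A}\rangle$. Discard the zero rows of $\bar{\mathbf A}$ and the zero columns of $\mathbf A$, so that $m,n\le L$. To fit the variables into $[0,1]$, we need a standard bound.

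**Lemma 7.** *The absolute values of the entries of $\bar{\mathbf A}$ sum to at most $2^L$. If the instance is feasible, it has a solution in $[0,2^L]^n$.*

*Proof.* By (3), $\prod_{i,j}(1+|\bar a_{ij}|)\le2^L$. The expansion of this product contains every $|\bar a_{ij}|$, which proves the first claim. It also contains the absolute values of all terms in the expansion of any given minor. Hence every minor of $\bar{\mathbf A}$ has absolute value at most $2^L$.

Take a solution of minimal support. The columns of $\mathbf A$ in its support are independent, since otherwise we could move along a dependence until another coordinate vanished. By Cramer's rule, each non-zero coordinate is, up to sign, a minor of $\bar{\mathbf A}$ divided by a non-zero integer. $\square$

*Proof of Theorem 2.* Introduce variables $y_1,\dots,y_n,t,o,e$ and the equations $o=0$, $e=1$. We express by additions the system

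$$\mathbf{Ay}=\mathbf b\,t,\qquad 4^L\,t=e.\tag{6}$$

Move each term with a negative coefficient to the opposite side. Every side is then a possibly empty sum of terms $av$, where $a$ is a positive integer and $v$ is a variable. Treat each equation as follows, storing every intermediate result in a new variable.

1. Compute each term $av$ by starting from $v$ and reading the bits of $a$ after the leading one. At each bit, add the current value to itself, and then add $v$ if the bit is 1.
2. Compute each side by adding its terms, one at a time, to $o$.
3. If $s$ and $s'$ hold the two sides, impose $s+o=r$ and $s'+o=r$ with a new variable $r$.

This takes at most two additions per coefficient bit and two more per equation. The coefficients of (6) have $3L+2$ bits in total, so the addition system is built in time $\mathcal O(L)$.

Every solution of the addition system satisfies (6), so $\mathbf x=4^L\mathbf y$ solves the input instance.

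Conversely, let the input be feasible. Take $\mathbf x$ from Lemma 7 and put $t=4^{-L}$ and $\mathbf y=t\mathbf x$. Then (6) holds, and $t$ and all $y_j$ lie in $[0,2^{-L}]$. By the first claim of Lemma 7, every side arising from $\mathbf{Ay}=\mathbf bt$ is at most 1. Both sides of the last equation equal 1. Each intermediate result lies between 0 and the value of its side, so all variables lie in $[0,1]$ and the addition system is solvable.

Now encode the addition system by §4, and let $\boldsymbol\mu$ be any optimum of the resulting Potts-LP instance. By Lemma 6, the input is feasible if and only if $\boldsymbol\mu$ has zero cost. To test this, check that $\boldsymbol\mu$ vanishes wherever the costs of §4.2 are positive. If it does, then

$$\mathbf x=4^L\big(\mu_{y_1}(1),\dots,\mu_{y_n}(1)\big)$$

is a solution, obtained by binary shifts. Otherwise report infeasibility. $\square$

## 6 Encoding a Non-relaxed Min-sum Problem

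The same adder yields Theorems 4, 7 and 10 of [5]. LP duality is not available here, so we use penalties as [5] does. The padding in Corollary 4 applies to labelings too, so it suffices to produce 3 labels.

**Proposition 8.** *Problem (1) with $p\ge1$ pairs, $q$ labels and size $L$ reduces to the Potts problem with 3 labels in time $\mathcal O(pq^2L)$. The time is $\mathcal O(L)$ for costs in $\{0,\infty\}$ and $\mathcal O(q^2L)$ for finite costs.*

*Proof.* Regard the input pseudomarginals $\mu_i$ as variables. Write each equation of (2) as a chain of additions with its own partial sums and constants, and impose $\mu_i=0$ whenever $g_i=\infty$. This addition system has $\mathcal O(pq^2)\subseteq\mathcal O(L)$ equations, and its 0/1 solutions correspond to the input labelings of finite cost. Encode it by §4.2. Both directions of Lemma 6 preserve integrality, which settles the case of costs in $\{0,\infty\}$.

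In general, multiply the constructed costs by $M=1+\sum|g_i|$, where the sum is over the finite input costs. Then add each finite $g_i$ to the cost of label 1 in the object representing $\mu_i$. A positive constructed cost is now at least $M$, while the total added cost varies by less than $M$. So if the input is feasible, every optimal output labeling has zero constructed cost and encodes an optimal input labeling. Otherwise its constructed cost is positive. As $M$ has $\mathcal O(L)$ bits, the time is $\mathcal O(pq^2L)$.

For finite costs, use local multipliers instead. Let $G_u=\sum_k|g_u(k)|$ and $G_{uv}=\sum_{k,\ell}|g_{uv}(k,\ell)|$. Multiply the block of costs encoding (2a) at $u$ by $1+G_u+\sum_vG_{uv}$. Multiply the block encoding all equations (2b) of $\{u,v\}$ by $1+G_{uv}$.

Suppose an output labeling pays a positive cost in some blocks. Keep the input label of each $u$ whose block costs zero, choose the other input labels arbitrarily, and encode this labeling. Then $\mu_u$ changes only if block $u$ had positive cost, and $\mu_{uv}$ only if one of the blocks $u$, $v$, $\{u,v\}$ did. The penalties saved exceed the increase in added costs, so the labeling was not optimal. The multipliers have $\mathcal O(L)$ bits in total, and each is used $\mathcal O(q^2)$ times. $\square$

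## 7 Conclusion

The hardness of the Potts relaxation comes from identity (4). Up to unary terms, a Potts interaction can move all the mass of one label to another, and with three labels four such moves make an adder. What remains is binary arithmetic and Cramer's rule. The hard LP instances need only one non-zero Potts weight, because the input numbers are encoded in the structure of the problem and not in large costs.
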